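# The Price of Personalization in Over-the-Air Federated Learning: A Square-Root Law for Gaussian Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (OTA-FL) averages any number of local models in one communication round. We ask how many additional rounds optimal personalization requires. Each of $m$ clients observes its own $d$-dimensional model in unit Gaussian noise, and these models are arbitrary points within distance $r$ of a known global model. Regret is measured in squared error against the best common personalization rule for the actual population. Suppose that $r\ge1$ is fixed, $d\le m\le d^2$, the aligned channel gains have bounded relative fluctuations, and the total signal-to-noise ratio lies between a constant and a polynomial in $m$. We prove that the minimax regret after $T$ rounds is $1/T+\sqrt{d/m}$, up to logarithmic factors. Thus, again up to such factors, $\sqrt{m/d}$ rounds are necessary and sufficient for centralized accuracy. The algorithm runs in polynomial time and uses personal reconfigurable intelligent surfaces (RIS) with imperfect channel knowledge. The converse covers every interactive protocol and RIS design, even with perfect channel knowledge.

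## 1. Introduction

In federated learning, edge devices train models together through a parameter server (PS). OTA-FL [1] lets them transmit at once, so that the wireless channel adds their messages. For one global mean, this is known to be nearly optimal among all transmission schemes [2].

Personalized federated learning gives each client a model of its own. A common design pulls the local model toward the global one [3]. Wireless variants use regularization, clustering or meta-learning [4–6]. Existing optimality results concern the worst-case risk at a given level of heterogeneity [7, 8], or the cost of optimizing a prescribed objective [9]. They do not give the cost of learning the personalization rule that is best for the clients actually present.

Mao and Yener [10] equip each client with its own RIS and train proximal personalized models with no communication beyond that of global training. Their work raises the question of whether personalization remains free when the rule is not prescribed.

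Statistically, this is Robbins' compound decision problem [11]. For bounded Gaussian means, the regret is at most $(\log m)^{O(d)}/m$ [12, 13], and sharp lower bounds are known for $d=1$ [14]. These upper bounds are uninformative when $d$ is a power of $m$. For the related problem of mixture density estimation, Li and Barron [15] obtained bounds of order about $\sqrt{d/m}$. Diakonikolas and Kane [16] gave a polynomial-time algorithm for spherical Gaussian mixtures with bounded means, using polynomially many samples. All these results assume centralized data.

In this paper, we answer the question for Gaussian clients with bounded, otherwise arbitrary heterogeneity. For $d\le m\le d^2$ and under the channel conditions of Corollary 1, the minimax regret is $\tilde\Theta(1/T+\sqrt{d/m})$. Optimal personalization therefore costs about $\sqrt{m/d}$ rounds, compared with one round for an average and $m$ rounds for uncoded upload of all local models. No cluster or low-rank structure is assumed. To our knowledge, even the centralized consequence is new: the minimax regret in this range is $\tilde\Theta(\sqrt{d/m})$ and is attainable in polynomial time.

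The algorithm builds on the recursive compression of moment tensors of Liu and Li [17], developed further in [16], and on the noisy power method [18, 19]. The main point of the analysis is that compression to rank about $s$ costs regret of order $1/s$ for *every* bounded population. When $s\le\sqrt d$, this compression can be learned with $\tilde O(s)$ rounds and $\tilde O(s^2d)$ clients.

## 2. System Model

Client $i\in[m]$ has an unknown deterministic model $u_i\in\mathbb R^d$. The clients hold equally large isotropic Gaussian datasets. After rescaling, their sample means are independent vectors $X_i\sim\mathcal N(u_i,I_d)$. A fixed global model $w$ is already available, and $r$ bounds the distances $\|u_i-w\|$. We translate so that $w=0$.

If client $i$ outputs $v_i$, the regret is

$$
\mathcal R=\frac1m\sum_{i}\mathbb E\|v_i-u_i\|^2-\min_{\psi}\frac1m\sum_i\mathbb E\|\psi(X_i)-u_i\|^2. \tag{1}
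$$

The minimum is over all measurable maps $\psi$, chosen with knowledge of $u_1,\dots,u_m$. These include local training, proximal rules with any anchor, selection among any number of cluster models, and projection onto any shared subspace.

For the loss $\frac12\|v-X_i\|^2$, the proximal rule of [3, 10] is $X_i/(1+\lambda)$. If half the clients have $u_i=e_1$ and half have $u_i=-e_1$, its risk is at least $d/(d+1)$ for every $\lambda$. The benchmark in (1) is then at most $1/2$, so the rule has constant regret.

The uplink follows [10]. A round consists of $d$ channel uses, and the PS receives

$$
y_t=\sum_i h_t^ix_t^i+z_t,\qquad h_t^i=g_{t,0}^i+\sum_{l=1}^Ng_{t,l}^ie^{\mathrm j\phi_{t,l}^i},\qquad z_t\sim\mathcal{CN}(0,\sigma_c^2I_d).
$$

Here $g^i_{t,0}$ is the direct path, and $g^i_{t,l}$ is the path through element $l$ of the personal RIS. Client $i$ has estimates $\hat g^i_{t,l}$. The paths and their estimates are independent across clients, i.i.d. across rounds, and independent of the data and receiver noise.

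The downlink is error-free. A protocol may choose $x_t^i$, the phases and $v_i$ as arbitrary functions of the client's data, its channel state information (CSI), past channel outputs, and private or shared randomness. It must satisfy $\mathbb E\|x_t^i\|^2\le P$ for every admissible population.

Define the aligned gain and its means by

$$
\tilde h_t^i=\operatorname{Re}\sum_{l=0}^Ng_{t,l}^ie^{-\mathrm j\arg\hat g_{t,l}^i},\qquad \mu_i=\mathbb E\tilde h^i_t,\qquad \mu=\min_i\mu_i .
$$

We use two signal-to-noise ratios:

$$
\rho_-=\frac{P\mu^2}{d\sigma_c^2},\qquad \rho_+=\frac{P}{d\sigma_c^2}\max_i\mathbb E\Big(\sum_{l=0}^N|g^i_{t,l}|\Big)^2 .
$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Algorithm Design

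Algorithm 1 has three phases: subspace learning, moment estimation and personalization. Its rank parameter $s\ge2$ is chosen in Section 4. Set

$$
q=\lceil\log_2m\rceil,\qquad n=\lfloor m/(5q^3)\rfloor,\qquad \ell=\lceil(\ln s)/14\rceil .
$$

Split the clients at random into two halves. To serve one half $I$, draw $2q^3$ disjoint random batches of size $n$ from the other half. Write $\mathbb E_I$ for the average over $u=u_i$, $i\in I$, and let $M_k=\mathbb E_Iu^{\otimes k}$. The best rule for $I$ is the posterior mean $\psi_I=f_1/f_0$, where

$$
f_0(\xi)=\mathbb E_Ie^{\langle u,\xi\rangle-\|u\|^2/2},\qquad f_1(\xi)=\mathbb E_I\,u\,e^{\langle u,\xi\rangle-\|u\|^2/2}.
$$

**Local tensors.** We use the standard Gaussian cloning device. A client holding $X$ draws independent standard Gaussian vectors $G_1,\dots,G_k$, with average $\bar G$, and defines

$$
W_k=\bigotimes_{j=1}^k\big(X+\sqrt k\,(G_j-\bar G)\big),\qquad H_k=\mathbb E[W_k\mid X],\qquad \omega_k=(r+2\sqrt k)^k,
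$$

with $W_0=H_0=\omega_0=1$. Given $X$, distinct factors have cross-covariance $-I_d$. Wick's formula therefore gives $\langle u^{\otimes k},H_k\rangle=\|u\|^k\mathrm{He}_k(\langle u,X\rangle/\|u\|)$. By the generating function of the Hermite polynomials,

$$
f_0(X)=1+\sum_{k\ge1}\frac{\langle M_k,H_k\rangle}{k!},\qquad f_1(X)=\sum_{k\ge1}\frac{M_k[H_{k-1}]}{(k-1)!}. \tag{2}
$$

The brackets denote contraction in the first $k-1$ indices.

**Aggregation.** Let $L$ be a linear map from order-$k$ tensors to $D\times p$ matrices, with $\|LM\|\le\|M\|$. The routine $\mathrm{AGG}(k,L)$ uses a fresh batch and $\lceil Dp/d\rceil$ rounds.

Each client in the batch sets $\phi^i_{t,l}=\arg\hat g^i_{t,0}-\arg\hat g^i_{t,l}$. It sends the entries of $Y_i=LW_k$, multiplied by

$$
e^{-\mathrm j\arg\hat g^i_{t,0}}\,\frac{\mu\sqrt{P/d}}{\mu_i\omega_k}.
$$

The PS takes real parts and rescales, obtaining

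$$
\frac1n\sum_{i\in\text{batch}}a_i\circ Y_i+Z. \tag{3}
$$

Here $\circ$ is the entrywise product. Each entry of $a_i$ equals $\tilde h^i_t/\mu_i$ for the round in which that entry was sent. The entries of $Z$ are independent centered Gaussians of variance $\omega_k^2/(2n^2\rho_-)$.

**Compression.** Put $\Phi_0=1$ and $\Psi_1=I_d$. For $k\ge2$, put $\Psi_k=\Phi_{k-1}\otimes\Phi_1$. At level $k$, the PS finds a matrix $V_k$ with orthonormal columns that captures the large eigenvalues of

$$
A_k=\mathbb E_I(\Psi_ku^{\otimes k})(\Psi_ku^{\otimes k})^{\mathsf T},
$$

and sets $\Phi_k=V_k^{\mathsf T}\Psi_k$. Both $\Psi_k$ and $\Phi_k$ have orthonormal rows. For any $Q$ with orthonormal columns, $A_kQ$ is the image of $M_{2k}$ under a known contraction, so AGG can estimate it.

> **Algorithm 1: Moments Over the Air for Personalized Federated Learning (MOTA-PFed).** Run the following separately for each half $I$.
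>
> 1. For $k=1,\dots,\ell$: if $A_k$ has dimension at most $25s$, take $V_k$ to be the identity. Otherwise perform $q$ trials.
>    - Start with an orthonormal basis $Q_0$ of the span of $25s$ standard Gaussian vectors.
>    - For $t=0,\dots,q-1$, estimate $A_kQ_t$ by AGG and orthonormalize the result to get $Q_{t+1}$.
>
>    Let $V_k$ be an orthonormal basis of the sum of the $q$ final subspaces.
> 2. For $k=1,\dots,2\ell$: put $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Estimate $(\Phi_a\otimes\Phi_b)M_k$, viewed as a matrix, by AGG. Apply $(\Phi_a\otimes\Phi_b)^{\mathsf T}$ to get $\hat M_k$. For $k>2\ell$, set $\hat M_k=0$.
> 3. Each client in $I$ evaluates (2) with $\hat M_k$ in place of $M_k$, and with the average $\bar W_k$ of $s$ fresh draws of $W_k$ in place of $H_k$. This gives $\hat f_0$ and $\hat f_1$. If $\hat f_0>0$, it outputs the projection of $\hat f_1/\hat f_0$ onto the ball of radius $r$. Otherwise it outputs $0$.

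No large tensor is stored. Every contraction reduces to the recursion

$$
\Phi_k(\xi_1\otimes\dots\otimes\xi_k)=V_k^{\mathsf T}\big(\Phi_{k-1}(\xi_1\otimes\dots\otimes\xi_{k-1})\otimes\Phi_1\xi_k\big),\qquad k\ge2,
$$

and $V_k$ has at most $25qs$ columns. Since $s\le m$, the number of arithmetic operations is polynomial in $m$ and $d$.

## 4. Convergence Analysis

We make two assumptions.

**Assumption 1.** $\|u_i\|\le r$ for all $i$, where $r\ge1$ is known.

**Assumption 2.** The means $\mu_i$ are positive and known, and $\mathbb E(\tilde h^i_t/\mu_i)^4\le\kappa^2$ for a known $\kappa$.

The channel enters the upper bound only through $\chi=\kappa+1/(m\rho_-)\ge1$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $m\ge2$ and $d,T\ge1$, MOTA-PFed with the parameter choice below uses at most $T$ rounds, meets the power constraint, and satisfies*

$$
\mathcal R\le e^{Cr^2}(\log m)^6\Bigg[\underbrace{\frac1T}_{\text{bandwidth error}}+\underbrace{\sqrt{\frac{\chi d}m}}_{\text{statistical and channel error}}+\underbrace{\frac1{(Td)^{1/3}}+\Big(\frac\chi m\Big)^{1/4}}_{\text{higher-moment error}}\Bigg].
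$$

For a small absolute constant $c_0$, choose

$$
s=\Big\lfloor c_0q^{-6}\min\big\{T,\ \sqrt{m/(\chi d)},\ (Td)^{1/3},\ (m/\chi)^{1/4}\big\}\Big\rfloor .
$$

If $s<2$, every client outputs $0$. Then $\mathcal R\le r^2$, and the theorem holds. From now on let $s\ge2$. Then $q\ge10$, $\ell\le q$ and $n\ge m/(10q^3)$.

Put $\sigma=\sqrt{m\chi}/n$ and $D_0=d+(25qs)^2$. Every $A_k$ has dimension at most $D_0$, and the choice of $s$ gives

$$
q^3\sigma\sqrt{D_0}\le Cc_0/s. \tag{4}
$$

Since $\sigma\ge n^{-1/2}$, it follows that $D_0\le n$.

Each half needs at most $\ell q^2+2\ell\le2q^3$ batches. The total number of rounds is at most $Cq^3sD_0/d\le C(q^3s+q^5s^3/d)\le T$. It remains to check the power constraint and to prove $\mathcal R\le e^{Cr^2}/s$. We use three lemmas.

**Lemma 1.** *Let $X\sim\mathcal N(u,I_d)$ with $\|u\|\le r$. Then $\mathbb EW_k=u^{\otimes k}$. For every linear map $L$ into a Euclidean space,*

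$$
\|LW_k\|_{L^4}\le\omega_k\|L\|,\qquad \|L(\bar W_k-H_k)\|_{L^4}\le3\omega_k\|L\|/\sqrt s .
$$

*Moreover, $\omega_k\le e^{r^2}5^k\sqrt{k!}$.*

*Proof.* A covariance computation shows that the factors of $W_k$ are independent $\mathcal N(u,kI_d)$ vectors. For one such vector $\xi$ and any matrix $B$,

$$
\|B\xi\|_{L^4}\le\|Bu\|+3^{1/4}\sqrt k\,\|B\|\le(r+2\sqrt k)\|B\|.
$$

Applying this to one factor at a time, conditionally on the others, proves the first inequality.

Centered i.i.d. vectors satisfy $\mathbb E\|\sum_{j\le s}\zeta_j\|^4\le3s^2\mathbb E\|\zeta_1\|^4$. Applying this conditionally on $X$ proves the second.

Finally, $\omega_k^2\le(2r^2+8k)^k\le(8k)^ke^{r^2/4}\le(8e)^kk!\,e^{r^2/4}$. ∎

In particular, each entry of $Y_i$ in (3) has second moment at most $\omega_k^2$. Hence the power constraint holds.

Call the random partition *balanced* if, for all $k\le2\ell$, the average of $u_i^{\otimes k}$ over every batch is within $Cr^k\sqrt{q/n}$ of $M_k$.

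**Lemma 2.** *The partition is balanced with probability at least $1-1/m$. Condition on a balanced partition and on the earlier calls for the same half. A call of $\mathrm{AGG}(k,L)$ with $k\le2\ell$, $D\le D_0$ and $p\le25qs$ returns $LM_k+E$. For every fixed matrix $B$ with $D'$ orthonormal columns,*

$$
\big(\mathbb E\|B^{\mathsf T}E\|_{\rm op}^2\big)^{1/2}\le Cq\sigma\omega_k\sqrt{\max\{D',p\}}.
$$

*Proof.* Consider an average of $n$ i.i.d. vectors of norm at most one, and let $\zeta$ be its distance from its mean. Then $\mathbb E\zeta\le n^{-1/2}$, and the bounded differences inequality gives $\mathbb Ee^{t\zeta}\le e^{t/\sqrt n+t^2/(2n)}$ for $t\ge0$.

Sampling without replacement does not increase the expectation of a convex function of the sum [20]. Thus $\Pr\{\zeta>(1+x)/\sqrt n\}\le e^{-x^2/2}$ also in that case. Apply this to the vectors $u_i^{\otimes k}/r^k$, for each batch and for $I$. A union bound with $x=C\sqrt q$ proves the first claim.

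On a balanced partition, the bias of (3) is at most $Cr^k\sqrt{q/n}\le Cq\sigma\omega_k$. The Gaussian term contributes at most $C\sigma\omega_k\sqrt{\max\{D',p\}}$.

For the remaining term, let $S_i$ be the centered version of $B^{\mathsf T}(a_i\circ Y_i)$. For any matrix $J$, Lemma 1 and Minkowski's inequality give

$$
\mathbb E\langle J,a_i\circ Y_i\rangle^4\le\omega_k^4\,\mathbb E\|J\circ a_i\|^4\le\kappa^2\omega_k^4\|J\|^4 .
$$

Hence every unit linear functional of $S_i$ has $L^4$ norm at most $2\sqrt\kappa\,\omega_k$. It follows that

$$
\nu:=\max\Big\{\Big\|\sum_i\mathbb ES_iS_i^{\mathsf T}\Big\|_{\rm op},\Big\|\sum_i\mathbb ES_i^{\mathsf T}S_i\Big\|_{\rm op}\Big\}\le4\kappa\omega_k^2\,n\max\{D',p\}.
$$

Since $p\le\sqrt n$, we also have

$$
\nu':=\mathbb E\max_i\|S_i\|_{\rm op}^2\le\Big(\sum_i\mathbb E\|S_i\|^4\Big)^{1/2}\le4\kappa\omega_k^2\sqrt n\,D'p\le4\kappa\omega_k^2\,nD' .
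$$

For independent centered $D'\times p$ matrices, Tropp's inequality [21] states that

$$
\Big(\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}^2\Big)^{1/2}\le C\sqrt{\nu\log(D'+p)}+C\sqrt{\nu'}\log(D'+p).
$$

Divide by $n$ and use $\kappa/n\le\sigma^2$. ∎

The next lemma requires no eigenvalue gap.

**Lemma 3.** *Let $A\succeq0$ and $\lambda>0$, and let the columns of $U$ be orthonormal eigenvectors for all eigenvalues above $\lambda$. Let $Q_0,\dots,Q_q$ have orthonormal columns, with the range of $Q_{t+1}$ containing that of $AQ_t+E_t$. Suppose that $U^{\mathsf T}Q_0$ has a right inverse of operator norm at most $K$, where $q\le K^2\le4^q/6$. Suppose also that, for all $t$,*

$$
\|E_t\|_{\rm op}\le\frac\lambda{4q},\qquad\|U^{\mathsf T}E_t\|_{\rm op}\le\frac\lambda{12qK}.
$$

*Then $P_\perp=I-Q_qQ_q^{\mathsf T}$ satisfies $\|P_\perp AP_\perp\|_{\rm op}\le6\lambda$.*

*Proof.* The claim is immediate if $U$ is empty. Otherwise put $\Lambda=U^{\mathsf T}AU$ and $R=\lambda\Lambda^{-1}$. We construct right inverses $J_t$ of $U^{\mathsf T}Q_t$ with $\|J_t\|_{\rm op}\le3K$, starting from the given one. Write $Q_tJ_t=U+Z_t$. Then $U^{\mathsf T}Z_t=0$, so $\|J_ta\|^2=\|a\|^2+\|Z_ta\|^2$ for every vector $a$.

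Given $J_t$, put $F=U^{\mathsf T}E_t$. Since $\|J_t\Lambda^{-1}F\|_{\rm op}\le1/(4q)$, we may define

$$
B_t=J_t(\Lambda+FJ_t)^{-1}=(I+J_t\Lambda^{-1}F)^{-1}J_t\Lambda^{-1}.
$$

The first expression gives $U^{\mathsf T}(AQ_t+E_t)B_t=I$. Thus the equation $Q_{t+1}J_{t+1}=(AQ_t+E_t)B_t$ defines the next right inverse.

We have $\|(I-UU^{\mathsf T})(AQ_t+E_t)\|_{\rm op}\le\lambda(1+1/(4q))$. The second expression for $B_t$ then gives

$$
\|Z_{t+1}a\|\le\beta\|J_tRa\|,\qquad\beta=\frac{4q+1}{4q-1}.
$$

Since $\beta^{2q}\le4$, iteration yields

$$
\|Z_{t+1}a\|^2\le4\sum_{j=1}^{t}\|R^ja\|^2+4K^2\|R^{t+1}a\|^2. \tag{5}
$$

Therefore $\|J_{t+1}\|_{\rm op}^2\le1+4(q-1)+4K^2\le9K^2$, which completes the induction.

Now let $a$ be a unit vector supported on the eigenvalues above $2\lambda$. Then $\|R^j\Lambda^{1/2}a\|^2\le2^{1-2j}\lambda$. Since $P_\perp U=-P_\perp Z_q$, (5) gives

$$
\|P_\perp U\Lambda^{1/2}a\|^2\le4\lambda\big(\tfrac23+2K^24^{-q}\big)\le4\lambda .
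$$

The rest of $A$ has operator norm at most $2\lambda$. ∎

*Proof of Theorem 1.* Fix a half $I$ and a balanced partition.

*Step 1: subspaces.* Consider level $k$, with dimension $D>25s$, and condition on the earlier levels. Set $\lambda=\omega_{2k}/s$. Since $\operatorname{tr}A_k\le r^{2k}\le\omega_{2k}$, at most $s$ eigenvalues exceed $\lambda$.

For a standard Gaussian $a\times b$ matrix with $a\ge b$, the singular values lie between $\sqrt a-\sqrt b-x$ and $\sqrt a+\sqrt b+x$. Each side fails with probability at most $e^{-x^2/2}$ [22]. Take $x=3$. With probability at least $0.97$, the Gaussian starting matrix $G$ satisfies $\sigma_{\min}(U^{\mathsf T}G)\ge\sqrt s$ and $\|G\|_{\rm op}\le3\sqrt D$. We may then take $K=3\sqrt{qD/s}$, and $6K^2\le54qm\le4^q$.

By Lemma 2 and Markov's inequality, with probability at least $0.98$, all $q$ iterations of a trial satisfy

$$
\|E_t\|_{\rm op}\le Cq^{3/2}\sigma\omega_{2k}\sqrt D,\qquad\|U^{\mathsf T}E_t\|_{\rm op}\le Cq^{3/2}\sigma\omega_{2k}\sqrt s .
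$$

For small $c_0$, (4) turns these into the hypotheses of Lemma 3. Each trial thus succeeds with conditional probability at least $3/4$. Enlarging a subspace cannot increase the residual norm. Hence, with probability at least $1-\ell/m$,

$$
\|(I-V_kV_k^{\mathsf T})A_k(I-V_kV_k^{\mathsf T})\|_{\rm op}\le6\omega_{2k}/s\quad\text{for all }k\le\ell. \tag{6}
$$

Levels with $D\le25s$ satisfy (6) trivially. Condition on subspaces that satisfy (6).

*Step 2: compression error.* For a vector-valued function $\xi$ of $u$, define the seminorm

$$
[\xi]=\sup_{\|z\|=1}\big(\mathbb E_I\langle z,\xi\rangle^2\big)^{1/2}.
$$

It satisfies $\|\mathbb E_I\xi\|\le[\xi]$ and $[\xi\otimes\zeta]\le[\xi]\sup\|\zeta\|$. The second inequality holds because, for any matrix $J$,

$$
\mathbb E_I(\xi^{\mathsf T}J\zeta)^2\le\sup\|\zeta\|^2\,\mathbb E_I\|J^{\mathsf T}\xi\|^2\le\sup\|\zeta\|^2\,[\xi]^2\|J\|^2 .
$$

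Let $\Pi_k=\Phi_k^{\mathsf T}\Phi_k$ and $\epsilon_k=[(I-\Pi_k)u^{\otimes k}]$. Then $\epsilon_0=0$ and $\epsilon_1\le\sqrt{6\omega_2/s}$. For $k\ge2$,

$$
I-\Pi_k=(I-\Pi_{k-1})\otimes I+\Pi_{k-1}\otimes(I-\Pi_1)+\Psi_k^{\mathsf T}(I-V_kV_k^{\mathsf T})\Psi_k .
$$

By (6), $\epsilon_k\le r\epsilon_{k-1}+r^{k-1}\epsilon_1+\sqrt{6\omega_{2k}/s}$. Since $r^2\omega_{2k-2}\le\omega_{2k}$, induction gives $\epsilon_k\le2k\sqrt{6\omega_{2k}/s}$.

For $k\le2\ell$, with $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$, Lemma 1 now gives

$$
\|M_k-(\Pi_a\otimes\Pi_b)M_k\|\le\epsilon_ar^b+\epsilon_br^a\le\frac{e^{r^2}C^kr^{(k+1)/2}(k!)^{1/4}}{\sqrt s}. \tag{7}
$$

Splitting the tensor in the middle produces the exponent $1/4$ on $k!$, which makes these errors summable in the next step.

*Step 3: moments.* Define

$$
\Delta=\sum_{k\ge1}\frac{6^k}{\sqrt{k!}}\|\hat M_k-M_k\| .
$$

We use $\sum_kx^k/(k!)^{1/p}\le2e^{(2x)^p/p}$, which follows from $(2x)^{pk}/k!\le e^{(2x)^p}$. There are three contributions to $\Delta$.

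- The errors (7) contribute at most $e^{Cr^2}/\sqrt s$, by the case $p=4$.
- The estimated matrices have both dimensions at most $25qs$. By Lemma 2 and (4), their Frobenius errors have $L^2$ norm at most $Cq\sigma\omega_k\sqrt{D_0}\le\omega_k/s$. Their contribution in $L^2$ is at most $Ce^{r^2}30^{2\ell}/s\le Ce^{r^2}/\sqrt s$.
- The orders $k>2\ell$ contribute at most $e^{-8\ell}\sum_k(6e^4r)^k/\sqrt{k!}\le e^{Cr^2}/\sqrt s$.

Thus $\mathbb E\Delta^2\le e^{Cr^2}/s$.

*Step 4: regret.* Fix $i\in I$ and condition on the $\hat M_k$, which are independent of $X_i$. Write

$$
\langle\hat M_k,\bar W_k\rangle-\langle M_k,H_k\rangle=\langle\hat M_k-M_k,\bar W_k\rangle+\langle M_k,\bar W_k-H_k\rangle,
$$

and split the terms of $f_1$ in the same way. Both $\omega_k/k!$ and $\omega_{k-1}/(k-1)!$ are at most $e^{r^2}6^k/\sqrt{k!}$. Hence (2) and Lemma 1 give

$$
\|\hat f_0-f_0\|_{L^4}+\|\hat f_1-f_1\|_{L^4}\le e^{Cr^2}(\Delta+s^{-1/2}).
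$$

Both $v_i$ and $\psi_I(X_i)$ lie in the ball of radius $r$. Considering the cases $\hat f_0\ge f_0/2$ and $\hat f_0<f_0/2$ separately, we get

$$
\|v_i-\psi_I(X_i)\|\le\frac{2\|\hat f_1-f_1\|+4r|\hat f_0-f_0|}{f_0}.
$$

By Jensen's inequality, $f_0(\xi)\ge e^{\langle M_1,\xi\rangle-r^2/2}$, so $\|1/f_0(X_i)\|_{L^4}\le e^{4r^2}$. Hölder's inequality and Step 3 yield

$$
\mathbb E\|v_i-\psi_I(X_i)\|^2\le e^{Cr^2}/s. \tag{8}
$$

The excluded events have probability at most $(1+\ell)/m\le C/s$, and the squared distance is always at most $4r^2$. Thus (8) also holds unconditionally.

Given the partition, all clients in $I$ apply the same randomized rule, learned independently of their data. The orthogonality property of the posterior mean gives

$$
\sum_{i\in I}\mathbb E\|v_i-u_i\|^2=\min_\psi\sum_{i\in I}\mathbb E\|\psi(X_i)-u_i\|^2+\sum_{i\in I}\mathbb E\|v_i-\psi_I(X_i)\|^2 .
$$

The minima for the two halves sum to at most $m$ times the benchmark in (1). Averaging over the partition and applying (8) completes the proof. ∎

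Theorem 1 has no error floor: for fixed $r$, $d$ and $\chi$, the bound tends to zero as $m\to\infty$ with $T\ge\sqrt{m/d}$. The higher-moment error is dominated by the other two terms when $m\le d^2$. Indeed, $(\chi/m)^{1/4}\le\sqrt{\chi d/m}$ and

$$
(Td)^{-1/3}\le\max\{1/T,\ d^{-1/2}\}\le\max\{1/T,\ \sqrt{d/m}\}.
$$

The theorem also identifies the role of the personal RIS. Suppose that the hops are independent Rayleigh links, identically distributed across elements, with independent Gaussian estimation errors of fixed relative variance. Each term of $\tilde h^i_t$ then has a positive mean comparable to its $L^4$ norm. Hence $\kappa=O(1)$, and $\rho_-$ grows as $N^2$. The surfaces need only be large enough to make $m\rho_-\ge1$.

## 5. Converse Results

Let $\mathsf C=\ln(2+2m^2\rho_+)$. In this section, every client may know all channel coefficients exactly and in advance.

**Theorem 2.** *Let $r\ge1$, $m\ge d$ and $T\ge1$. For every $T$-round protocol, the worst-case regret under Assumption 1 satisfies the following.*

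*(a) If $m\le cd^3$, then*

$$
\sup\mathcal R\ge c\Big(\frac1{T\mathsf C}+\sqrt{\frac dm}\Big).
$$

*The bound $c\sqrt{d/m}$ also holds with centralized data.*

*(b) If $r^2\le cd$ and $T\mathsf C\le c\min\{e^{r^2/4},d\}$, then $\sup\mathcal R\ge cr^2$.*

*Proof.* For small $c$, the hypotheses of either part force $d$ to be large. Those of (b) also force $r$ to be large.

*Step 1: a family of populations.* Let $1\le k\le d/100$. There is a family of at least $e^{ckd}$ matrices $U\in\mathbb R^{d\times k}$ with orthonormal columns such that $\|U^{\mathsf T}U'\|^2\le k/2$ for distinct members.

To see this, fix $U'$ and take $U$ uniformly at random. The function $\|U^{\mathsf T}U'\|$ is 1-Lipschitz and has mean at most $k/\sqrt d$. By concentration on the orthogonal group [22], it exceeds its mean by $x$ with probability at most $2e^{-cdx^2}$. A maximal separated family therefore has the stated size.

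Writing $\|\cdot\|_1$ for the trace norm, distinct members satisfy

$$
\|UU^{\mathsf T}-U'U'^{\mathsf T}\|_1\ge\|UU^{\mathsf T}-U'U'^{\mathsf T}\|^2\ge k. \tag{9}
$$

Choose $U$ uniformly from this family, and fix $\varrho\le r$. Draw the $u_i$ independently and uniformly from the $2k$ points $\pm\varrho Ue_j$. With $\xi=U^{\mathsf T}X$, the posterior mean is

$$
\psi_U(X)=\varrho\,\frac{\sum_j\sinh(\varrho\xi_j)\,Ue_j}{\sum_j\cosh(\varrho\xi_j)}. \tag{10}
$$

This rule is a competitor in (1). Also, $u_i$ and $v_i$ are independent given $(U,X_i)$. Hence

$$
\sup\mathcal R\ge\frac1m\sum_i\mathbb E\|v_i-\psi_U(X_i)\|^2. \tag{11}
$$

*Step 2: small regret reveals $U$.* Let $\gamma>0$ satisfy $\Pr\{\|\psi_U(X_i)\|<\gamma\}\le0.03$, and suppose that $\sup\mathcal R\le\gamma^2/625$. Let $S$ be the deterministic set of the $100k\le m$ clients with the smallest terms in (11).

For $i\in S$, let $b_i$ and $\hat b_i$ be unit vectors in the directions of $\psi_U(X_i)$ and $v_i$. If $v_i=0$, choose any fixed unit vector for $\hat b_i$.

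Given $U$, the $b_i$ are independent and lie in the range of $U$. Invariance under signed permutations gives $\mathbb E[b_ib_i^{\mathsf T}\mid U]=UU^{\mathsf T}/k$. Bounding the trace norm by $\sqrt k$ times the Frobenius norm, we get

$$
\mathbb E\Big\|\frac1{|S|}\sum_{i\in S}b_ib_i^{\mathsf T}-\frac{UU^{\mathsf T}}k\Big\|_1\le\sqrt{k/|S|}=0.1 .
$$

Moreover,

$$
\|\hat b_i\hat b_i^{\mathsf T}-b_ib_i^{\mathsf T}\|_1=2\sin\angle(\hat b_i,b_i)\le2\min\Big\{1,\frac{\|v_i-\psi_U(X_i)\|}{\|\psi_U(X_i)\|}\Big\}.
$$

The expectation of this quantity, averaged over $S$, is at most $0.06+0.08$. Thus $|S|^{-1}\sum_{i\in S}\hat b_i\hat b_i^{\mathsf T}$ estimates $UU^{\mathsf T}/k$ with expected trace-norm error at most $0.24$. By (9) and Markov's inequality, it identifies $U$ with probability at least $1/2$. Fano's inequality gives, for an absolute constant $c_1>0$,

$$
I\big(U;(v_i)_{i\in S}\big)\ge c_1kd. \tag{12}
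$$

*Step 3: the available information.* Let $\delta$ be the Kullback–Leibler divergence of the law of $X_i$ given $U$ from $\mathcal N(0,I_d)$. The data of any $j$ clients carry at most $j\delta$ nats about $U$.

Let $\mathcal G$ denote all channel coefficients, and put

$$
\alpha_t=\frac{mP}{d\sigma_c^2}\sum_i\Big(\sum_l|g^i_{t,l}|\Big)^2,\qquad\beta_t=\frac1{mP}\sum_i\mathbb E\big[\|x_t^i\|^2\mid\mathcal G\big].
$$

Then $\mathbb E\alpha_t\le m^2\rho_+$ and $\mathbb E\beta_t\le1$. For any choice of phases, the Cauchy–Schwarz inequality and the Gaussian maximum-entropy bound give

$$
h(y_t\mid\mathcal G)-h(z_t)\le d\,\mathbb E\ln(1+\alpha_t\beta_t)\le d\,\mathbb E\big[\ln(1+\alpha_t)+\ln(1+\beta_t)\big]\le d\,\mathsf C .
$$

The outputs $(v_i)_{i\in S}$ are functions of $(X_i)_{i\in S}$, of $y_1,\dots,y_T$, and of channel variables and random seeds that are independent of $U$ and the data. Data processing and the chain rule therefore give

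$$
I\big(U;(v_i)_{i\in S}\big)\le\min\{m\delta,\ 100k\delta+Td\,\mathsf C\}. \tag{13}
$$

The first bound in (13) also holds with centralized data.

*Step 4: part (a).* Take $\varrho=1$. Bounding $\delta$ by the chi-square divergence, with $u,u'$ independent draws given $U$, we get

$$
\delta\le\mathbb Ee^{\langle u,u'\rangle}-1=\frac{\cosh1-1}k\le\frac1k .
$$

Up to a signed permutation, $\xi\sim\mathcal N(\varrho e_1,I_k)$. Markov's inequality gives $\sum_j\cosh\xi_j\le300k$ with probability at least $0.99$. The chi-square lower tail gives $\sum_j\sinh^2\xi_j\ge\|\xi\|^2\ge ck$ with probability at least $0.99$. By (10), we may take $\gamma^2=c/k$.

Choose $k=\lceil C_1\min\{T\mathsf C,\sqrt{m/d}\}\rceil$ for a large absolute constant $C_1$. The hypothesis $m\le cd^3$ ensures $k\le d/100$. Now (13) contradicts (12), so $\sup\mathcal R\ge c/k$. With centralized data, take $k=\lceil C_1\sqrt{m/d}\rceil$.

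*Step 5: part (b).* Take $\varrho=r$ and $k=\lceil C_1T\mathsf C\rceil$. The hypothesis ensures $k\le\min\{e^{r^2/4},d/100\}$. With probability at least $0.98$,

$$
\xi_1\ge r-3,\qquad\sum_{j>1}\cosh(r\xi_j)\le100ke^{r^2/2}\le\cosh(r^2-3r).
$$

By (10), we may take $\gamma=r/4$. Convexity gives $\delta\le r^2/2\le cd$. Once more, (13) contradicts (12), so $\sup\mathcal R\ge cr^2$. ∎

The global model alone has regret at most $r^2$. Within its range, part (b) shows that improving on this by more than a constant factor requires $T\mathsf C\ge c\min\{e^{r^2/4},d\}$. Exponential dependence on $r^2$ in Theorem 1 is therefore unavoidable.

Combining the two theorems gives the square-root law.

**Corollary 1.** *Fix $r\ge1$, and let $d\le m\le d^2$ with $d$ sufficiently large. Suppose that Assumptions 1 and 2 hold with $\kappa=O(1)$, $m\rho_-=\Omega(1)$ and $\rho_+\le m^{O(1)}$. Then the minimax regret over all $T$-round protocols is*

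$$
\mathcal R^*(T)=\tilde\Theta\Big(\frac1T+\sqrt{\frac dm}\Big),
$$

*where $\tilde\Theta$ hides powers of $\log m$ and constants depending on $r$ and the channel bounds. The centralized minimax regret is $\tilde\Theta(\sqrt{d/m})$. Reaching it up to logarithmic factors takes $\tilde\Theta(\sqrt{m/d})$ rounds.*

*Proof.* Here $\chi=O(1)$ and $\mathsf C=O(\log m)$. Apply Theorem 1, in which the higher-moment error is dominated, and Theorem 2(a). A centralized learner can simulate Algorithm 1. ∎

Under these conditions, perfect CSI and optimized RIS phases can improve on MOTA-PFed by at most logarithmic factors in the worst case.

## 6. Conclusion

We have determined, up to logarithmic factors, the communication cost of optimal personalization for Gaussian clients within a fixed distance of a known global model, when $d\le m\le d^2$ and the channel satisfies Corollary 1. The regret falls as $1/T$ until about $\sqrt{m/d}$ rounds have been used, and then meets the centralized limit. The results concern squared error and do not cover the general non-convex losses of [10]. The exact logarithmic factors, the best constant in $e^{Cr^2}$, and the full tradeoff for $m>d^2$ remain open.
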